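\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Argmin}{Argmin}

\begin{document}

\title{Epi-convergence in distribution without local compactness,\\ with applications to sets of $\epsilon$-optimal solutions}
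\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferger characterised epi-convergence in distribution of normal integrands on a locally compact second countable Hausdorff space. We give necessary and sufficient conditions for sequences of normal integrands on any metrisable Suslin space, in particular on any Polish space. No tightness, coercivity or convexity is assumed. Ferger's theorem, including its version for nets, is a special case. Every sequence has a subsequence that converges in distribution, limits of sequences are unique, and convergence in distribution is equivalent to an almost sure representation along subsequences. On the other hand, a countable convergence determining class, uniqueness of limits of nets and the full Skorokhod representation are each available if and only if the space is locally compact. As an application we characterise convergence in distribution of the sets of $\epsilon$-optimal solutions in the Fell topology, without assuming a unique minimiser.
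\end{abstract}

\section{Introduction}

Let $(E,d)$ be a non-empty metric space which is \emph{Suslin}, that is, a continuous image of a Polish space. Examples are all separable Banach spaces and all Borel subsets of Polish spaces. We write $\cG$, $\cF$ and $\cK$ for the open, closed and compact subsets of $E$, and $K^\delta:=\{x:d(x,K)<\delta\}$, with $\emptyset^\delta=\emptyset$. We fix a countable base $\cD$ of non-empty open sets, for instance the open balls with rational radii and centres in a countable dense set. The family of finite unions of members of $\cD$, including $\emptyset$, is denoted by $\cU$.

For $A\subseteq E$ let $\cH(A):=\{F\in\cF:F\cap A\ne\emptyset\}$ and $\cM(A):=\cF\setminus\cH(A)$. The sets $\cH(G)$, $G\in\cG$, and $\cM(K)$, $K\in\cK$, generate the \emph{Fell topology} $\tau_F$, with Borel $\sigma$-algebra $\cB_F$. A closed set that misses a compact set has positive distance from it, so
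\begin{equation}\label{shrink}
\cH(K^\delta)\downarrow\cH(K)\quad\text{as }\delta\downarrow0,\qquad K\in\cK.
\end{equation}

Let $S$ be the set of lower semicontinuous (lsc) functions $f:E\to\overline\R=[-\infty,\infty]$, and put $I_A(f):=\inf_{x\in A}f(x)$. The sets $\{I_G<a\}$ and $\{I_K>a\}$, where $G\in\cG$, $K\in\cK$ and $a\in\R$, generate the \emph{epi-topology} $\tau_e$, with Borel $\sigma$-algebra $\cB_e$. A sequence $(f_n)$ \emph{epi-converges} to $f$ if the sets $\epi f_n=\{(x,t)\in E\times\R:f_n(x)\le t\}$ converge to $\epi f$ in the sense of Painlev\'e--Kuratowski. Equivalently, for each $x$ we have $\liminf f_n(x_n)\ge f(x)$ for all sequences $x_n\to x$, and $f_n(x_n)\to f(x)$ for at least one of them.

Random elements of $(\cF,\cB_F)$ are \emph{random closed sets}, and those of $(S,\cB_e)$ are \emph{normal integrands}. Underlying probability spaces are taken to be complete. A net of Borel probability measures on a topological space \emph{converges weakly}, $P_\alpha\to_wP$, if
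\[
\liminf_\alpha P_\alpha(\mathbf O)\ge P(\mathbf O)\quad\text{for every open set }\mathbf O.
\]
Convergence in distribution, written $\dto$, means weak convergence of the laws. On $(S,\tau_e)$ it is called \emph{epi-convergence in distribution}.

These are the definitions of Ferger \cite{Ferger}, who assumes that $E$ is locally compact and chooses $d$ so that closed balls are compact. His main theorem states that $P_\alpha\to_wP$ on $(S,\tau_e)$ if and only if
\begin{equation}\label{ferger}
P_\alpha\Big(\bigcap_{j=1}^m\{I_{\overline B(x_j,r_j)}>r_j+a_j\}\Big)\longrightarrow
P\Big(\bigcap_{j=1}^m\{I_{\overline B(x_j,r_j)}>r_j+a_j\}\Big)
\end{equation}
for all $m\in\N$, all $x_j$ in a countable dense set, all $a_j\in\Q$, and all $r_j$ in a countable dense set of continuity radii that depends on $P$.

Local compactness excludes every infinite-dimensional normed space, and our aim is to remove it. Without it $\tau_e$ is not Hausdorff, and (\ref{ferger}) is no longer necessary. In Hilbert space an epi-convergent sequence may have the wrong limiting infimum on \emph{every} ball (Example \ref{hilbert}). Our main result, Theorem \ref{main}, shows among other things that for sequences $P_n\to_wP$ is equivalent to
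\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Big|P_n\Big(\bigcap_{j=1}^m\{I_{K_j^\delta}\ge a_j+\delta\}\Big)-P\Big(\bigcap_{j=1}^m\{I_{K_j}>a_j\}\Big)\Big|=0
\]
for all $m\in\N$, $K_j\in\cK$ and $a_j\in\Q$. It also contains an equivalent condition which involves only the infima over the sets of $\cD$.

The Suslin property enters through two classical theorems.
\begin{itemize}
\item[(S1)] If $(\Omega,\mathcal A,\PP)$ is complete and $\Gamma\in\mathcal A\otimes\cB(E)$, then the projection of $\Gamma$ to $\Omega$ belongs to $\mathcal A$. On this projection there is a measurable $E$-valued map $\sigma$ with $(\omega,\sigma(\omega))\in\Gamma$ \cite[Theorems III.22 and III.23]{CV}.
\item[(S2)] Every finite Borel measure on $E$ is inner regular with respect to compact sets \cite[Theorem 7.4.3]{Bog}.
\end{itemize}

Section \ref{sets} treats random closed sets, and Section \ref{functions} proves the main theorem and recovers (\ref{ferger}) from it. Section \ref{sharp} determines which parts of the classical theory require local compactness. Section \ref{appl} deals with $\epsilon$-optimal solutions. Two lemmas on epigraphs are proved in the Appendix.

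\section{Weak convergence on $(\cF,\tau_F)$ over a Suslin space}\label{sets}

We code a closed set by the list of basic sets that it hits. Let $Y:=\{0,1\}^{\cD}$, a compact metrisable space, and define $h:\cF\to Y$ and $\psi:Y\to\cF$ by
\[
h(F)_B:=1_{\cH(B)}(F),\qquad \psi(z):=E\setminus\bigcup\{B\in\cD:z_B=0\}.
\]
Then $\psi(h(F))=F$. This coding underlies the classical proof that every sequence of closed sets in a separable metric space has a Painlev\'e--Kuratowski convergent subsequence, see \cite{Beer,DM}. In general neither map is continuous. Part (b) of the next lemma takes the place of continuity.

\begin{lemma}\label{coding}
\begin{itemize}
\item[(a)] If $h(F_n)\to z$, then $F_n\to\psi(z)$ in the sense of Painlev\'e--Kuratowski.
\item[(b)] For each $\mathbf O\in\tau_F$ there is an open $W\subseteq Y$ with $h^{-1}(W)=\mathbf O$ and $\psi^{-1}(\mathbf O)\subseteq W$.
\item[(c)] $\cB_F=\sigma(\cH(B):B\in\cD)$. The map $h$ is Borel measurable, and $\psi$ is measurable for the completion of every Borel probability measure on $Y$.
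\end{itemize}
\end{lemma}

\begin{proof}
(a) If $x\in\psi(z)$, then each $B\in\cD$ containing $x$ has $z_B=1$, so it meets $F_n$ for large $n$. If $x\notin\psi(z)$, then some such $B$ has $z_B=0$, so it misses $F_n$ for large $n$.

(b) The sets $\mathbf O$ that admit such a $W$ are stable under finite intersections and arbitrary unions. For $\mathbf O=\cH(G)$ take $W=\{z:z_B=1\text{ for some }B\subseteq G\}$. For $\mathbf O=\cM(K)$ take $W=\psi^{-1}(\cM(K))$. This set is open, because $z$ belongs to it exactly when finitely many $B$ with $z_B=0$ cover $K$.

(c) The sets $\cH(B)$ are open, and $\tau_F\subseteq\sigma(h)$ by (b). Hence $\cB_F=\sigma(h)$. The set $\psi^{-1}(\cH(B))$ is the projection of the Borel set
$(Y\times B)\setminus\bigcup_{B'\in\cD}(\{z_{B'}=0\}\times B')$,
so (S1) applies.
\end{proof}

Thus $\mu\circ\psi^{-1}$ is a probability measure on $\cB_F$ for every Borel probability measure $\mu$ on $Y$. We also need the following form of Choquet's capacitability theorem.

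\begin{lemma}\label{inner}
Every probability measure $Q$ on $\cB_F$ satisfies
\[
Q(\cH(G))=\sup\{Q(\cH(K)):K\in\cK,\ K\subseteq G\},\qquad G\in\cG.
\]
In particular, $Q$ is determined by the numbers $Q(\cH(K))$, $K\in\cK$.
\end{lemma}

\begin{proof}
The set $\{(F,x):x\in F\cap G\}=(\cF\times G)\setminus\bigcup_{B\in\cD}(\cM(B)\times B)$ is product measurable. By (S1) there is a map $\sigma$ on $\cH(G)$, measurable for the completion of $Q$, with $\sigma(F)\in F\cap G$. The finite measure $\rho:=Q(\sigma\in\cdot\,)$ satisfies $\rho(G)=Q(\cH(G))$ and $\rho(K)\le Q(\cH(K))$. So the formula follows from (S2). The last assertion holds because the sets $\cM(G)$ form a $\pi$-system generating $\cB_F$.
\end{proof}

Let $(Q_\alpha)$ be a net of probability measures on $\cB_F$. Put $\mu_\alpha:=Q_\alpha\circ h^{-1}$ and let $\Lambda$ be the set of weak cluster points of $(\mu_\alpha)$. Since $Y$ is compact and metrisable, $\Lambda$ is non-empty and compact. For $K\in\cK$ define
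\[
\overline T(K):=\lim_{\delta\downarrow0}\limsup_\alpha Q_\alpha(\cH(K^\delta)),\qquad
\underline T(K):=\lim_{\delta\downarrow0}\liminf_\alpha Q_\alpha(\cH(K^\delta)).
\]
The outer limits exist by monotonicity.

\begin{lemma}\label{minimax}
For every $K\in\cK$,
\[
\overline T(K)=\max_{\mu\in\Lambda}\ \mu\circ\psi^{-1}(\cH(K)),\qquad
\underline T(K)=\inf_{\mu\in\Lambda}\ \mu\circ\psi^{-1}(\cH(K)).
\]
\end{lemma}

\begin{proof}
For finite $\cC\subseteq\cD$ let $N(\cC):=\{z:z_B=0\text{ for all }B\in\cC\}$. This set is open and closed, and $h^{-1}(N(\cC))=\cM(\bigcup\cC)$. Let $Y_0$ be the closure of $h(\cF)$. It carries every $\mu_\alpha$, hence every $\mu\in\Lambda$. If $\bigcup\cC'\subseteq\bigcup\cC$, then the open set $N(\cC)\setminus N(\cC')$ misses $h(\cF)$, and therefore
\begin{equation}\label{mono}
Y_0\cap N(\cC)\subseteq N(\cC').
\end{equation}

Choose finite families $\cC_i\subseteq\cD$ whose unions $U_i$ satisfy $K\subseteq U_{i+1}\subseteq U_i\subseteq K^{1/i}$. Every open set containing $K$ contains some $U_i$. Moreover, $\psi^{-1}(\cM(K))$ is the union of the $N(\cC)$ over all finite covers $\cC$ of $K$. So (\ref{mono}) gives
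\[
Y_0\cap N(\cC_i)\uparrow Y_0\cap\psi^{-1}(\cM(K)).
\]
Hence the weakly continuous functions $g_i(\mu):=1-\mu(N(\cC_i))$ decrease on $\Lambda$ to $g(\mu):=\mu\circ\psi^{-1}(\cH(K))$.

We have $g_i(\mu_\alpha)=Q_\alpha(\cH(U_i))$. Each $U_i$ contains some $K^\delta$, and each $K^\delta$ contains some $U_i$. Consequently
\[
\overline T(K)=\inf_i\max_\Lambda g_i,\qquad \underline T(K)=\inf_i\min_\Lambda g_i=\inf_\Lambda g.
\]
In particular $g\le\overline T(K)$ on $\Lambda$. The sets $\{\mu\in\Lambda:g_i(\mu)\ge\overline T(K)\}$ are non-empty, compact and decreasing. At a common point of them, $g$ equals $\overline T(K)$.
\end{proof}

\begin{theorem}\label{setthm}
For probability measures $Q_\alpha$ and $Q$ on $\cB_F$ consider the following statements.
\begin{itemize}
\item[(1)] $Q_\alpha\to_wQ$ on $(\cF,\tau_F)$.
\item[(2)] $\liminf_\alpha Q_\alpha(\cH(U))\ge Q(\cH(U))$ for all $U\in\cU$, and $\limsup_\alpha Q_\alpha(\cH(K))\le Q(\cH(K))$ for all $K\in\cK$.
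\item[(3)] $\underline T(K)=\overline T(K)=Q(\cH(K))$ for all $K\in\cK$.
\item[(4)] $\mu\circ\psi^{-1}=Q$ for all $\mu\in\Lambda$.
\item[(5)] (For sequences.) Every subsequence has a further subsequence $(n_k)$ for which there are random closed sets $C_k$ and $C$ on one probability space, with laws $Q_{n_k}$ and $Q$, such that almost surely $C_k\to C$ in the sense of Painlev\'e--Kuratowski.
\end{itemize}
For sequences, (1)--(5) are equivalent. For nets, $(3)\Leftrightarrow(4)\Rightarrow(1)\Rightarrow(2)$, and (1)--(4) are equivalent if $E$ is locally compact.
\end{theorem}

\begin{proof}
Lemmas \ref{inner} and \ref{minimax} give $(3)\Leftrightarrow(4)$. The implication $(1)\Rightarrow(2)$ holds because $\cH(U)$ is open and $\cH(K)$ is closed.

$(4)\Rightarrow(1)$. Let $\mathbf O\in\tau_F$ and take $W$ from Lemma \ref{coding}(b). Choose a subnet along which $Q_\alpha(\mathbf O)=\mu_\alpha(W)$ tends to its lower limit and $\mu_\alpha$ tends to some $\mu\in\Lambda$. Then
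\[
\liminf_\alpha Q_\alpha(\mathbf O)\ge\mu(W)\ge\mu(\psi^{-1}(\mathbf O))=Q(\mathbf O).
\]

$(2)\Rightarrow(3)$. For each $\delta>0$ there is $U\in\cU$ with $K\subseteq U\subseteq K^\delta$. Hence $\underline T(K)\ge Q(\cH(K))$, and it remains to prove $\overline T(K)\le Q(\cH(K))$.

If $E$ is locally compact, the closure of $K^\delta$ is a compact subset of $K^{2\delta}$ for small $\delta$. So (2) gives $\overline T(K)\le Q(\cH(K^{2\delta}))$, and we apply (\ref{shrink}).

Now let $E$ be general and let $(Q_n)$ be a sequence. Suppose that $Q(\cH(K))<c<\overline T(K)$. By (\ref{shrink}) there is $\delta>0$ with $Q(\cH(K^\delta))<c$. Choose $n_1<n_2<\cdots$ with $Q_{n_i}(\cH(K^{\delta/i}))>c$. Lemma \ref{inner} provides compact sets $K_i\subseteq K^{\delta/i}$ with $Q_{n_i}(\cH(K_i))>c$. The set
\[
L:=K\cup\bigcup_{i\in\N}K_i\subseteq K^\delta
\]
is compact, since every open set containing $K$ contains all but finitely many $K_i$. But
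\[
\limsup_nQ_n(\cH(L))\ge c>Q(\cH(K^\delta))\ge Q(\cH(L)),
\]
which contradicts (2).

$(4)\Rightarrow(5)$. From a given subsequence extract $(n_k)$ with $\mu_{n_k}\to_w\mu\in\Lambda$. Skorokhod's theorem in $Y$ \cite[Theorem 6.7]{Bill} yields random elements $\zeta_k\to\zeta$ a.s.\ with laws $\mu_{n_k}$ and $\mu$. Put $C_k:=\psi(\zeta_k)$ and $C:=\psi(\zeta)$. By (4), $C$ has law $Q$.

The identity $\mu_n(A)=Q_n(h^{-1}(A))$ extends to the completions of both measures. Applied to $A=\psi^{-1}(\mathbf A)$, $\mathbf A\in\cB_F$, it shows that $C_k$ has law $Q_{n_k}$. Applied to $A=\{z:h(\psi(z))=z\}$, it shows that $h(C_k)=\zeta_k$ a.s. Hence $C_k\to C$ a.s.\ by Lemma \ref{coding}(a).

$(5)\Rightarrow(2)$. If $F_k\to F$ in the sense of Painlev\'e--Kuratowski, then an open set hit by $F$ is eventually hit by $F_k$, and a compact set missed by $F$ is eventually missed by $F_k$. By Fatou's lemma, every subsequence has a further subsequence along which the inequalities in (2) hold. So they hold for the whole sequence.
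\end{proof}

For locally compact $E$, the equivalence of (1)--(3) is a variant of the criteria of Norberg \cite{Nor84}, Salinetti and Wets \cite{SW} and Ferger \cite{Ferger}; see also \cite{Mol}. Condition (2) is vague convergence of the hitting capacities in the sense of O'Brien and Vervaat \cite{OV}. O'Brien \cite{OB} studies sequences of capacities on more general spaces. The point of Theorem \ref{setthm} is that this condition controls the probabilities of all Fell open sets and produces a coupling. The construction of $L$ adapts a device familiar from Le Cam's tightness theorem \cite{LeCam} and from the deterministic equivalence of Fell and Painlev\'e--Kuratowski convergence of sequences \cite[Theorem 5.2.10]{Beer}. The related problem of which functionals are hitting functionals in a Polish space is treated by Ter\'an \cite{Teran}.

\section{Weak convergence on $(S,\tau_e)$ over a Suslin space}\label{functions}

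Define $I:S\to\overline\R^{\cD}$ and $\Psi:\overline\R^{\cD}\to S$ by
\[
I(f):=(I_B(f))_{B\in\cD},\qquad \Psi(y)(x):=\sup\{y_B:B\in\cD,\ x\in B\}.
\]
Up to a change of sign, $\Psi$ is the sup derivative of Vervaat \cite{Ver}. Lower semicontinuity gives $\Psi(I(f))=f$. The Appendix shows that $I$ generates $\cB_e$ and that $\Psi$ is measurable for the completion of every Borel probability measure. Given compact sets $K_1,\dots,K_m$ and levels $a_1,\dots,a_m$, we abbreviate
\[
\mathbf R_0:=\bigcap_{j=1}^m\{I_{K_j}>a_j\},\qquad
\mathbf R_\delta:=\bigcap_{j=1}^m\{I_{K_j^\delta}\ge a_j+\delta\}\quad(\delta>0).
\]
By (\ref{shrink}) and formula (\ref{flat}) of the Appendix, $\mathbf R_\delta\uparrow\mathbf R_0$ as $\delta\downarrow0$.

\begin{theorem}\label{main}
Let $E$ be a metric Suslin space. For probability measures $P_\alpha$ and $P$ on $\cB_e$ consider the following statements, in which $m\in\N$, $B_j\in\cD$, $K_j\in\cK$ and $a_j\in\Q$ are arbitrary.
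\begin{itemize}
\item[(1)] $P_\alpha\to_wP$ on $(S,\tau_e)$.
\item[(2)] $\liminf_\alpha P_\alpha(\mathbf R_0)\ge P(\mathbf R_0)$ and
\[
\limsup_\alpha P_\alpha\Big(\bigcap_{j=1}^m\{I_{B_j}\ge a_j\}\Big)\le P\Big(\bigcap_{j=1}^m\{I_{B_j}\ge a_j\}\Big).
\]
\item[(3)] $\lim_{\delta\downarrow0}\limsup_\alpha|P_\alpha(\mathbf R_\delta)-P(\mathbf R_0)|=0$.
\item[(4)] Whenever the finite-dimensional distributions of $(I_B)_{B\in\cD}$ under $P_\alpha$ converge along a subnet to those of an $\overline\R$-valued process $(J_B)_{B\in\cD}$, the normal integrand $x\mapsto\sup_{B\ni x}J_B$ has law $P$.
\item[(5)] (For sequences.) Every subsequence has a further subsequence $(n_k)$ for which there are normal integrands $Z_k$ and $Z$ on one probability space, with laws $P_{n_k}$ and $P$, such that almost surely $Z_k$ epi-converges to $Z$.
\end{itemize}
For sequences, (1)--(5) are equivalent. For nets, $(3)\Leftrightarrow(4)\Rightarrow(1)\Rightarrow(2)$, and (1)--(4) are equivalent if $E$ is locally compact. If (3) holds, then it holds for all real levels $a_j$ as well.
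\end{theorem}

\begin{proof}
Give the Suslin space $E\times\R$ the maximum metric and the base of boxes $B\times(p,q)$, with $B\in\cD$ and rational $p<q$. Let $\phi(f):=\epi f$, $Q_\alpha:=P_\alpha\circ\phi^{-1}$ and $Q:=P\circ\phi^{-1}$. Write $(1')$--$(5')$ for the statements of Theorem \ref{setthm} about these measures. We show that each statement is equivalent to its primed version.

By Lemma \ref{embed}(b) in the Appendix, $\phi$ is a homeomorphism onto a Borel set. This gives $(1)\Leftrightarrow(1')$ and $(5)\Leftrightarrow(5')$. Statement (4) says that $\nu\circ\Psi^{-1}=P$ for every cluster point $\nu$ of $(P_\alpha\circ I^{-1})$. So $(4)\Leftrightarrow(4')$ by Lemma \ref{cluster}.

Call a set of the form $\bigcup_{j=1}^mK_j\times\{a_j\}$ \emph{flat}. By (\ref{box}) and (\ref{flat}), statements (2) and (3) are exactly $(2')$ and $(3')$ with the compact sets restricted to flat sets with rational levels. Thus $(2')$ implies (2), and $(3')$ implies (3), even for real levels.

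For the converses let $L\subseteq E\times\R$ be compact, let $\delta>0$ be rational, and take the flat set $L_*\subseteq L^{2\delta}$ from Lemma \ref{embed}(a). The measures $Q_\alpha$ and $Q$ are carried by the epigraphs. So under (2),
\[
\limsup_\alpha Q_\alpha(\cH(L))\le\limsup_\alpha Q_\alpha(\cH(L_*))\le Q(\cH(L_*))\le Q(\cH(L^{2\delta})).
\]
Under (3),
\[
\overline T(L)\le\overline T(L_*)=Q(\cH(L_*))\le Q(\cH(L^{2\delta})),
\]
and, because $(L_*)^\delta\subseteq L^{3\delta}$,
\[
\liminf_\alpha Q_\alpha(\cH(L^{3\delta}))\ge\underline T(L_*)=Q(\cH(L_*))\ge Q(\cH(L)).
\]
Letting $\delta\downarrow0$ and using (\ref{shrink}), we obtain $(2')$ and $(3')$, respectively.
\end{proof}

Lemmas \ref{minimax} and \ref{cluster}, applied to flat sets, also give
\begin{equation}\label{bounds}
\lim_{\delta\downarrow0}\liminf_\alpha P_\alpha(\mathbf R_\delta)\le\nu\circ\Psi^{-1}(\mathbf R_0)\le\lim_{\delta\downarrow0}\limsup_\alpha P_\alpha(\mathbf R_\delta)
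\end{equation}
for every net $(P_\alpha)$ and every cluster point $\nu$ of $(P_\alpha\circ I^{-1})$. As a result, the limit need not be known in advance.

\begin{corollary}\label{compact}
Every sequence $(P_n)$ of probability measures on $\cB_e$ has a weakly convergent subsequence and at most one weak limit. It converges weakly if and only if
\[
\lim_{\delta\downarrow0}\liminf_nP_n(\mathbf R_\delta)=\lim_{\delta\downarrow0}\limsup_nP_n(\mathbf R_\delta)
\]
for all $m\in\N$, $K_j\in\cK$ and $a_j\in\Q$.
\end{corollary}

\begin{proof}
Since $\overline\R^{\cD}$ is compact and metrisable, a subsequence of $(P_n\circ I^{-1})$ converges to some $\nu$. That subsequence satisfies statement (4) of Theorem \ref{main} with $P:=\nu\circ\Psi^{-1}$. By the same statement, this $P$ is the only possible limit of the whole sequence. If the iterated limits agree, then (\ref{bounds}) gives statement (3) for $P$. Conversely, (3) implies that they agree.
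\end{proof}

Criteria of Ferger's type remain sufficient on every $E$. We write $V^0$ for the interior of $V$.

\begin{corollary}\label{balls}
Let $\mathcal V$ be a family of pairs $(V,b)$, with $V\subseteq E$ open or compact and $b\in\R$. Assume that for $x\in G\in\cG$ and real $s<t$ there is always $(V,b)\in\mathcal V$ with $x\in V^0$, $V\subseteq G$ and $s<b<t$. If a net satisfies
\[
P_\alpha\Big(\bigcap_{i=1}^k\{I_{V_i}>b_i\}\Big)\to P\Big(\bigcap_{i=1}^k\{I_{V_i}>b_i\}\Big)
\quad\text{for all }k\in\N\text{ and }(V_i,b_i)\in\mathcal V,
\]
then $P_\alpha\to_wP$. The converse holds if, for each $(V,b)\in\mathcal V$, the set $V$ is compact and $P(I_V\le b)=P(I_{V^0}<b)$.
\end{corollary}

\begin{proof}
Fix $K_j$, $a_j$ and $\delta>0$. Cover each $K_j$ by finitely many sets $V^0$, where $(V,b)\in\mathcal V$, $V\subseteq K_j^\delta$ and $a_j<b<a_j+\delta$. Let $\mathbf A$ be the intersection of all the corresponding events $\{I_V>b\}$. Then $\mathbf R_\delta\subseteq\mathbf A\subseteq\mathbf R_\gamma\subseteq\mathbf R_0$ for small $\gamma>0$. Since $P_\alpha(\mathbf A)\to P(\mathbf A)$,
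\[
\limsup_\alpha P_\alpha(\mathbf R_\delta)\le P(\mathbf R_0),\qquad
\lim_{\gamma\downarrow0}\liminf_\alpha P_\alpha(\mathbf R_\gamma)\ge P(\mathbf R_\delta).
\]
As $\delta\downarrow0$, this gives statement (3) of Theorem \ref{main}. For the converse, the open set $\bigcap_i\{I_{V_i}>b_i\}$ lies in the closed set $\bigcap_i\{I_{V_i^0}\ge b_i\}$, and the two have the same $P$-measure.
\end{proof}

The pairs $(\overline B(x,r),r+a)$ in (\ref{ferger}) satisfy all assumptions of Corollary \ref{balls}, the last one by Ferger's choice of radii. So his theorem is contained in Theorem \ref{main}. Its version with the events $\{I_V\le b\}$ follows by inclusion--exclusion. In infinite dimensions, however, such a criterion misses very simple limits.

\begin{example}\label{hilbert}
Let $E=\ell^2$ with orthonormal basis $(e_n)$, let $X$ be a random element of $E$, and put
\[
Z_n(t):=\|t\|^2-2\langle X+e_n,t\rangle,\qquad Z(t):=\|t\|^2-2\langle X,t\rangle.
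\]
Then $Z_n(t_n)\to Z(t)$ whenever $t_n\to t$, so $Z_n\dto Z$ in $(S,\tau_e)$. Let $V$ be an open or closed ball with centre $x$ and radius $r>0$, and let $s:=\|x-X\|$. Completing the square gives
\[
I_V(Z_n)\to\big(\sqrt{s^2+1}-r\big)_+^2-1-\|X\|^2<(s-r)_+^2-\|X\|^2=I_V(Z).
\]
The inequality holds because $u\mapsto u^2-(u-r)_+^2$ is strictly increasing on $[0,\infty)$. Hence there is no ball for which $I_V(Z_n)\dto I_V(Z)$. The supremum over $B\ni x$ in statement (4) removes this discrepancy.
\end{example}

The characterisations of Salinetti and Wets \cite{SW}, Norberg \cite{Nor86}, Vervaat \cite{Ver} and Molchanov \cite[Proposition 5.3.20]{Mol} rest, like Ferger's, on local compactness in some form. In infinite dimensions one commonly restricts attention to functionals with a common coercive lower bound, for which epi-convergence is metrisable; see \cite{DMM,BSS}. Theorem \ref{main} applies to all laws on $S$. Almost sure representations along subsequences in non-metric spaces go back to Jakubowski \cite{Jak}. His theorem assumes a countable family of continuous functions that separates points. No such family exists on $(S,\tau_e)$ when $E$ is not locally compact, since $\tau_e$ is then not Hausdorff.

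\section{The role of local compactness}\label{sharp}

Theorem \ref{main} differs from the classical theory in three ways. It provides no countable convergence determining class, the full equivalence is stated for sequences, and the coupling depends on the subsequence. None of these differences can be avoided.

\begin{theorem}\label{lc}
The following statements about $E$ and weak convergence on $(S,\tau_e)$ are equivalent.
\begin{itemize}
\item[(a)] $E$ is locally compact.
\item[(b)] For every $P$ there are bounded measurable functions $g_1,g_2,\dots$ on $S$ such that, for sequences, $P_n\to_wP$ if and only if $\int g_i\,dP_n\to\int g_i\,dP$ for all $i$.
\item[(c)] Every net has at most one weak limit.
\item[(d)] Whenever $P_n\to_wP$, there are $Z_n$ and $Z$ on one probability space, with laws $P_n$ and $P$, such that $Z_n$ epi-converges to $Z$ a.s.
\item[(e)] Whenever $P_n\to_wP$, there are $Z_n$ and $Z$ on one probability space, with laws $P_n$ and $P$, such that every subsequence of $(Z_n)$ has a further subsequence that epi-converges to $Z$ a.s.
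\end{itemize}
\end{theorem}

\begin{proof}
Under (a), the space $(S,\tau_e)$ is compact and metrisable, and its convergence is epi-convergence \cite{Att,Mol}. This gives (c). It gives (b) by separability of the space of continuous functions, and (d) by Skorokhod's theorem. Clearly (d) implies (e).

Now suppose that $x_0\in E$ has no compact neighbourhood. We disprove (b), (c) and (e). For every $k$, the closed ball $\overline B(x_0,1/k)$ contains a sequence $(x_{k,n})_{n\in\N}$ of points different from $x_0$ with no cluster point in $E$. Each such sequence eventually leaves every compact set. For $u\in[0,1]$ let $f_{x,u}\in S$ equal $-1$ at $x$ and $u$ elsewhere, and put $f_x:=f_{x,0}$.

\emph{Failure of (b).} Let $P$ be the Dirac measure at the zero function, and suppose that $(g_i)$ is as in (b). For fixed $k$, $f_{x_{k,n}}\to0$ in $\tau_e$. So we can choose $y_k=x_{k,n_k}$ with $|g_i(f_{y_k})-g_i(0)|<1/k$ for all $i\le k$. By (b), the Dirac measures at $f_{y_k}$ converge to $P$. But $K:=\{x_0,y_1,y_2,\dots\}$ is compact, and the open set $\{I_K>-1\}$ contains $0$ and none of the $f_{y_k}$.

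\emph{Failure of (c).} Direct the pairs $\alpha=(K,k)\in\cK\times\N$ by inclusion and size. Choose $x_\alpha\notin K$ with $d(x_\alpha,x_0)<1/k$. For compact $L$ and open $G$ we eventually have
\[
I_L(f_{x_\alpha})=I_L(0)\ge I_L(f_{x_0}),\qquad I_G(f_{x_\alpha})\le I_G(f_{x_0})\le I_G(0).
\]
So $f_{x_\alpha}$ converges to both $0$ and $f_{x_0}$, and the corresponding Dirac measures have two limits.

\emph{Failure of (e).} Split the positions of the binary digits of $u\in[0,1]$ into infinitely many infinite blocks. Let $v_l(u)$ be the rank, within block $l$, of the first digit equal to $1$, and put $v_l(u):=1$ if there is none. Each $v_l$ is constant near almost every $u$. If $\theta$ is uniform on $[0,1]$, the variables $v_l(\theta)$ are independent and $\PP(v_l(\theta)=k)=2^{-k}$.

Take a sequence $(l_n)$ in which each positive integer occurs infinitely often, and set
\[
y_n(u):=x_{v_{l_n}(u),\,n}.
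\]
Let $P_n$ be the law of $f_{y_n(\theta),\theta}$ and $P$ the law of the constant function $\theta$. For compact $K$, dominated convergence gives
\[
\PP(y_n(\theta)\in K)=\sum_k2^{-k}1_K(x_{k,n})\to0.
\]
Together with $f_{y_n(\theta),\theta}\le\theta$, this verifies statement (2) of Theorem \ref{main}. Hence $P_n\to_wP$.

Suppose that $Z_n$ and $Z$ are as in (e). The variables $\theta_n:=Z_n(x_0)$ and $\theta':=Z(x_0)$ are uniform. Almost surely $Z_n=f_{y_n(\theta_n),\theta_n}$ and $Z\equiv\theta'$. Indeed, these identities can be tested on the countably many $I_B$, so their probabilities depend only on the laws.

If a subsequence of $(Z_n)$ epi-converges to $Z$ at such a sample point, then along it $Z_n(t_n)\to\theta'\ge0$ for suitable $t_n\to x_0$. Since $Z_n(t_n)\in\{-1,\theta_n\}$, it follows that $\theta_n\to\theta'$ along that subsequence. So (e) implies $\theta_n\to\theta'$ in probability. Therefore $v_l(\theta_n)\to v_l(\theta')$ in probability for each $l$, and we can choose $n_1<n_2<\cdots$ with
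\[
l_{n_l}=l,\qquad\PP\big(v_l(\theta_{n_l})\ne v_l(\theta')\big)\le2^{-l}.
\]
By (e) there is an infinite set $N\subseteq\N$ such that $(Z_{n_l})_{l\in N}$ epi-converges to $Z$ a.s. The independent variables $v_l(\theta')$, $l\in N$, form an a.s.\ unbounded family. By the Borel--Cantelli lemma, so do the $v_l(\theta_{n_l})$, $l\in N$. Hence $x_0$ is a.s.\ a cluster point of the points $y_{n_l}(\theta_{n_l})$, $l\in N$, at which $Z_{n_l}$ equals $-1$. Epi-convergence forces $Z(x_0)\le-1$, a contradiction.
\end{proof}

Statement (4) of Theorem \ref{main} determines $P$. So by (c), statements (1)--(4) are equivalent for all nets only if $E$ is locally compact. If iterated limits are allowed, countably many test sets suffice on a larger class of spaces, and they can be chosen independently of $P$.

\begin{theorem}\label{sigma}
The space $E$ is $\sigma$-compact if and only if there is a countable family $\cK_0\subseteq\cK$ such that, for all sequences $(P_n)$ and all $P$, statement (3) of Theorem \ref{main} restricted to $K_j\in\cK_0$ is equivalent to $P_n\to_wP$.
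\end{theorem}

\begin{proof}
Let $E=\bigcup_iC_i$ with $C_i$ compact, and put $\cK_0:=\{C_i\cap\overline B:i\in\N,\ B\in\cD\}$. For open $G$, the event $\{I_G<a\}$ is the union of the events $\{I_K\le q\}$ with $K\in\cK_0$, $K\subseteq G$ and rational $q<a$. So the events $\mathbf R_0$ with $K_j\in\cK_0$ and $a_j\in\Q$ form a $\pi$-system generating $\cB_e$. Under the restricted statement (3), the bounds (\ref{bounds}) show that every $\nu\circ\Psi^{-1}$ agrees with $P$ on this system. Hence statement (4) holds and $P_n\to_wP$. The reverse implication is part of Theorem \ref{main}.

If $E$ is not $\sigma$-compact and $\cK_0$ is countable, choose $x\notin\bigcup\cK_0$. Let every $P_n$ be the Dirac measure at $f_x$, and let $P$ be the Dirac measure at $0$. The restricted statement holds, since $f_x$ vanishes on $K_j^\delta$ for small $\delta$. The open set $\{I_{\{x\}}>-1\}$ shows that $P_n\not\to_wP$.
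\end{proof}

\begin{remark}
Separability of $E$ alone is not enough for Theorem \ref{main}. Let $E\subseteq[0,1]$ be a Bernstein set. Its compact subsets are countable, and it has outer Lebesgue measure one, so there is a random element $\xi$ of $E$ with an atomless law. Let $P$ be the law of $f_\xi$, and let every $P_n$ be the Dirac measure at $0$. Statement (3) holds because $\xi$ a.s.\ avoids any given compact set. Statement (1) fails on the open set $\{I_E<0\}$.
\end{remark}

\section{Applications to sets of $\epsilon$-optimal solutions}\label{appl}

For $f\in S$ and $\epsilon\ge0$ consider the closed set
\[
A(f,\epsilon):=\{x\in E:f(x)\le I_E(f)+\epsilon\},
\]
so that $A(f,0)=\Argmin f$. A normal integrand $Z$ is jointly measurable in $(\omega,x)$, because $Z=\Psi(I(Z))$. By (S1) and Lemma \ref{coding}(c), $A(Z,\epsilon)$ is therefore a random closed set, also for random $\epsilon$. We write $\PP$ for the measure on each of the underlying spaces.

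\begin{theorem}\label{opt}
Let $Z_n\dto Z$ in $(S,\tau_e)$. Put $M_n:=I_E(Z_n)$ and $M:=I_E(Z)$, and assume that $M$ is a.s.\ finite. Let $\Delta$ be the countable set of those $\epsilon>0$ for which $\PP(I_U(Z)=M+\epsilon)>0$ for some $U\in\cU$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $M_n\dto M$ in $\overline\R$.
\item[(b)] $A(Z_n,\epsilon)\dto A(Z,\epsilon)$ in $(\cF,\tau_F)$ for every $\epsilon\in(0,\infty)\setminus\Delta$.
\item[(c)] The convergence in (b) holds for arbitrarily small $\epsilon>0$.
\end{itemize}
They imply the next statement, and are equivalent to it if $\Argmin Z\ne\emptyset$ a.s.
\begin{itemize}
\item[(d)] There are positive numbers $\eta_n\to0$ such that $A(Z_n,\epsilon_n)\dto\Argmin Z$ in $(\cF,\tau_F)$ for all random $\epsilon_n\ge\eta_n$ that tend to $0$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
For compact $K\ne\emptyset$, the set
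\[
\{f:A(f,\epsilon)\cap K=\emptyset\}=\{I_K>I_E+\epsilon\}=\bigcup_{t\in\R}\{I_K>t+\epsilon\}\cap\{I_E<t\}
\]
is open. Hence
\begin{equation}\label{upper}
\limsup_n\PP(A(Z_n,\epsilon)\in\cH(K))\le\PP(A(Z,\epsilon)\in\cH(K))=\PP(I_K(Z)\le M+\epsilon).
\end{equation}

Assume (a), and fix $U\in\cU$ and $\epsilon,\gamma>0$. Take $t_0<\dots<t_k$ with gaps at most $\gamma$, none of them an atom of $M$. Put
\[
\mathbf A_i:=\{t_i\le I_E<t_{i+1},\ I_U<t_i+\epsilon\},\qquad0\le i<k.
\]
The disjoint union of $\mathbf A_i$ and $\{I_E<t_i\}$ is open, and $\PP(M_n<t_i)\to\PP(M<t_i)$. So $\liminf_n\PP(Z_n\in\mathbf A_i)\ge\PP(Z\in\mathbf A_i)$. The $\mathbf A_i$ are disjoint subsets of $\{I_U<I_E+\epsilon\}$, and on that set $A(\cdot,\epsilon)$ hits $U$. Their union contains $\{t_0\le I_E<t_k,\ I_U<I_E+\epsilon-\gamma\}$. Sum over $i$, and then let $t_0\to-\infty$, $t_k\to\infty$ and $\gamma\downarrow0$. This gives
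\begin{equation}\label{lower}
\liminf_n\PP(A(Z_n,\epsilon)\in\cH(U))\ge\PP(I_U(Z)<M+\epsilon).
\end{equation}

(a)$\Rightarrow$(b). If $\epsilon\notin\Delta$, the right side of (\ref{lower}) equals $\PP(I_U(Z)\le M+\epsilon)$, which is at least $\PP(A(Z,\epsilon)\in\cH(U))$. Together with (\ref{upper}), this is statement (2) of Theorem \ref{setthm}. The implication (b)$\Rightarrow$(c) is clear.

(a)$\Rightarrow$(d). List $\cU$ as $U_1,U_2,\dots$. By (\ref{lower}) there are $n_1<n_2<\cdots$ such that
\[
\PP(A(Z_n,1/k)\in\cH(U_i))\ge\PP(\Argmin Z\in\cH(U_i))-1/k\qquad(n\ge n_k,\ i\le k).
\]
Put $\eta_n:=1/k$ for $n_k\le n<n_{k+1}$, and $\eta_n:=1$ for $n<n_1$. Since $\epsilon_n\ge\eta_n$, the sets $A(Z_n,\epsilon_n)$ satisfy the first inequality of Theorem \ref{setthm}(2). Since $\PP(\epsilon_n>\epsilon)\to0$, (\ref{upper}) gives
\[
\limsup_n\PP(A(Z_n,\epsilon_n)\in\cH(K))\le\PP(I_K(Z)\le M+\epsilon)\qquad(\epsilon>0).
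\]
As $\epsilon\downarrow0$, the right side tends to $\PP(\Argmin Z\in\cH(K))$. This is the second inequality.

(c)$\Rightarrow$(a). Fix $t\in\R$, $\gamma>0$ and an $\epsilon$ as in (c). The set $A(Z,\epsilon)$ is a.s.\ non-empty. By Lemma \ref{inner} it hits some compact $K$ with probability greater than $1-\gamma$. Hence
\begin{equation}\label{near}
\liminf_n\PP(A(Z_n,\epsilon)\in\cH(K^\delta))\ge1-\gamma\qquad(\delta>0).
\end{equation}
On the event in (\ref{near}) we have $I_{K^\delta}(Z_n)\le M_n+\epsilon$. So by statement (3) of Theorem \ref{main},
\begin{align*}
\liminf_n\PP(M_n>t)&\ge\lim_{\delta\downarrow0}\liminf_n\PP(I_{K^\delta}(Z_n)\ge t+\epsilon+\delta)-\gamma\\
&=\PP(I_K(Z)>t+\epsilon)-\gamma\ \ge\ \PP(M>t+\epsilon)-\gamma.
\end{align*}
Letting $\gamma$ and $\epsilon$ tend to $0$ gives $\liminf_n\PP(M_n>t)\ge\PP(M>t)$. Also $\liminf_n\PP(M_n<t)\ge\PP(M<t)$, because $\{I_E<t\}$ is open. These two inequalities prove (a).

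Finally, assume (d) and $\Argmin Z\ne\emptyset$ a.s. Choose a compact $K$ that $\Argmin Z$ hits with probability greater than $1-\gamma$. For every $\epsilon>0$ we have $A(Z_n,\eta_n)\subseteq A(Z_n,\epsilon)$ for large $n$. So (\ref{near}) holds, and (a) follows as before.
\end{proof}

For deterministic functions on $\R^d$, compare Rockafellar and Wets \cite[Theorem 7.31]{RW}. The results on Fell convergence in \cite{Ferger,FergerU,FR} concern locally compact spaces and assume a tightness condition and at most one point in the limit set. Under those assumptions they allow any tolerances tending to zero, including $\epsilon_n=0$. Theorem \ref{opt} needs neither assumption, and its condition (a) is also necessary. Without uniqueness, a lower bound on the tolerances as in (d) is unavoidable: on $E=[0,1]$ the functions $Z_n(x)=x/n$ have $\Argmin Z_n=\{0\}$, whereas their limit is minimised on all of $E$.

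\section{Appendix}

As in the proof of Theorem \ref{main}, $E\times\R$ carries the maximum metric and the base of boxes $B\times(p,q)$ with $B\in\cD$ and rational $p<q$. The maps $h$ and $\psi$ refer to this base, and $\phi(f)=\epi f$. For open $G$ and real $p<q$,
\begin{equation}\label{box}
\phi^{-1}\big(\cM(G\times(p,q))\big)=\{I_G\ge q\}.
\end{equation}
A flat set $L=\bigcup_jK_j\times\{a_j\}$ has $L^\delta=\bigcup_jK_j^\delta\times(a_j-\delta,a_j+\delta)$. Since an lsc function attains its infimum on a non-empty compact set, it follows that
\begin{equation}\label{flat}
\phi^{-1}(\cM(L))=\mathbf R_0,\qquad\phi^{-1}(\cM(L^\delta))=\mathbf R_\delta.
\end{equation}

\begin{lemma}\label{embed}
\begin{itemize}
\item[(a)] Let $L\subseteq E\times\R$ be compact and $\delta>0$ rational. There is a flat set $L_*\subseteq L^{2\delta}$ with rational levels such that every epigraph that hits $L$ hits $L_*$, and for each $\gamma>0$ every epigraph that hits $L^\gamma$ hits $(L_*)^\gamma$.
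\item[(b)] The map $\phi$ is a homeomorphism of $(S,\tau_e)$ onto a Borel subset of $(\cF(E\times\R),\tau_F)$. Moreover, $\cB_e=\sigma(I_B:B\in\cD)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $j\in\mathbb Z$ let $K_j$ be the projection to $E$ of $L\cap(E\times[(j-1)\delta,j\delta])$. These sets are compact, and only finitely many are non-empty. Put $L_*:=\bigcup_jK_j\times\{j\delta\}$. Each point of $L_*$ is within distance $\delta$ of $L$. Each point of $L$ is moved into $L_*$ by some upward translation. Such a translation is an isometry and maps every epigraph into itself, which proves the assertions on hitting.

(b) The map $\phi$ is injective. By (\ref{box}) and (\ref{flat}), each generator of $\tau_e$ is the preimage of a Fell open set. If $G'\subseteq E\times\R$ is open, it is a union of boxes, so $\phi^{-1}(\cH(G'))$ is open by (\ref{box}). If $\epi f$ misses a compact set $L$, then it misses $L^{2\delta}$ for some rational $\delta>0$. By (a),
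\[
f\in\phi^{-1}(\cM(L_*))\subseteq\phi^{-1}(\cM(L)),
\]
and the middle set is open by (\ref{flat}). Hence $\phi$ is a homeomorphism onto its image. The formula for $\cB_e$ now follows from Lemma \ref{coding}(c) and (\ref{box}).

We claim that a closed set $F$ is an epigraph if and only if it satisfies the countably many implications
\[
F\in\cH(B\times(p,q))\ \Longrightarrow\ F\in\cH(B\times(p',q))\qquad(B\in\cD,\ p,p',q\in\Q,\ p,p'<q).
\]
They are necessary by (\ref{box}). Suppose that they hold, and let $(x,t)\in F$ and $s>t$. If a basic box $B\times(p',q)$ contains $(x,s)$, then $F$ hits $B\times(p,q)$ for rational $p<t$, so it hits $B\times(p',q)$. As $F$ is closed, $(x,s)\in F$. Hence $F$ is the epigraph of the lsc function $x\mapsto\inf\{t:(x,t)\in F\}$. So $\phi(S)$ is a Borel set.
\end{proof}

\begin{lemma}\label{cluster}
The map $\Psi$ is measurable for the completion of every Borel probability measure on $\overline\R^{\cD}$. Let $(P_\alpha)$ be a net of probability measures on $\cB_e$, and let $\Lambda$ be the set of cluster points of $(P_\alpha\circ\phi^{-1}\circ h^{-1})$. Then
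\[
\{\nu\circ\Psi^{-1}\circ\phi^{-1}:\nu\text{ is a cluster point of }(P_\alpha\circ I^{-1})\}=\{\mu\circ\psi^{-1}:\mu\in\Lambda\}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the closed set of all pairs $(y,z)$ such that, for every basic box,
\[
y_B<q\ \Rightarrow\ z_{B\times(p,q)}=1,\qquad y_B>q\ \Rightarrow\ z_{B\times(p,q)}=0.
\]
We first show that
\begin{equation}\label{link}
\phi(\Psi(y))=\psi(z)\qquad\text{for }(y,z)\in\Sigma.
\end{equation}
If $(x,t)\notin\psi(z)$, then $(x,t)$ lies in a box with $z_{B\times(p,q)}=0$, so $\Psi(y)(x)\ge y_B\ge q>t$. Conversely, if $\Psi(y)(x)>t$, there are $B\ni x$ and rationals $p,q$ with $p<t<q<y_B$. Then $z_{B\times(p,q)}=0$, so $(x,t)\notin\psi(z)$. This proves (\ref{link}).

The Borel map $y\mapsto z(y)$ given by $z(y)_{B\times(p,q)}:=1_{\{y_B<q\}}$ has its graph in $\Sigma$. Hence $\Psi(y)=\phi^{-1}(\psi(z(y)))$, and Lemma \ref{coding}(c) gives the measurability of $\Psi$.

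By (\ref{box}), $\Sigma$ contains $(I(f),h(\phi(f)))$ for every $f\in S$. So $\Sigma$ carries the joint law of this pair under each $P_\alpha$, and it carries every cluster point of these joint laws. By compactness, each cluster point of either marginal net is a marginal of such a joint cluster point. The other marginal is then a cluster point of the other net. Now (\ref{link}) gives the asserted equality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Att} H. Attouch, \emph{Variational Convergence for Functions and Operators}, Pitman, London, 1984.

\bibitem{Beer} G. Beer, \emph{Topologies on Closed and Closed Convex Sets}, Kluwer, Dordrecht, 1993.

\bibitem{BSS} L. Berlyand, E. Sandier and S. Serfaty, A two scale $\Gamma$-convergence approach for random non-convex homogenization, arXiv:1601.04344.

\bibitem{Bill} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, New York, 1999.

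\bibitem{Bog} V. I. Bogachev, \emph{Measure Theory}, Vol.~II, Springer, Berlin, 2007.

\bibitem{CV} C. Castaing and M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, Berlin, 1977.

\bibitem{DM} G. Dal Maso, \emph{An Introduction to $\Gamma$-Convergence}, Birkh\"auser, Boston, 1993.

\bibitem{DMM} G. Dal Maso and L. Modica, Nonlinear stochastic homogenization, \emph{Ann. Mat. Pura Appl.} 144 (1986), 347--389.

\bibitem{Ferger} D. Ferger, Epi-convergence in distribution of normal integrands with applications to sets of $\epsilon$-optimal solutions, \emph{Kybernetika} 62 (2026), 18--34; arXiv:2507.16297.

\bibitem{FergerU} D. Ferger, Weak convergence of probability measures on hyperspaces with the upper Fell-topology, arXiv:2403.18798.

\bibitem{FR} D. Ferger and N. Rosar, Extended Argmin-Theorems for multiple nets of multivariate c\`adl\`ag stochastic processes, arXiv:2512.06375.

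\bibitem{Jak} A. Jakubowski, The almost sure Skorokhod representation for subsequences in nonmetric spaces, \emph{Theory Probab. Appl.} 42 (1998), 167--174.

\bibitem{LeCam} L. Le Cam, Convergence in distribution of stochastic processes, \emph{Univ. California Publ. Statist.} 2 (1957), 207--236.

\bibitem{Mol} I. Molchanov, \emph{Theory of Random Sets}, 2nd ed., Springer, London, 2017.

\bibitem{Nor84} T. Norberg, Convergence and existence of random set distributions, \emph{Ann. Probab.} 12 (1984), 726--732.

\bibitem{Nor86} T. Norberg, Random capacities and their distributions, \emph{Probab. Theory Related Fields} 73 (1986), 281--297.

\bibitem{OB} G. L. O'Brien, Sequences of capacities, with connections to large-deviation theory, \emph{J. Theoret. Probab.} 9 (1996), 19--35.

\bibitem{OV} G. L. O'Brien and W. Vervaat, Capacities, large deviations and loglog laws, in: \emph{Stable Processes and Related Topics}, Birkh\"auser, Boston, 1991, 43--83.

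\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

\bibitem{SW} G. Salinetti and R. J.-B. Wets, On the convergence in distribution of measurable multifunctions (random sets), normal integrands, stochastic processes and stochastic infima, \emph{Math. Oper. Res.} 11 (1986), 385--419.

\bibitem{Teran} P. Ter\'an, Choquet theorem for random sets in Polish spaces and beyond, in: \emph{Uncertainty Modelling in Data Science}, Springer, Cham, 2019.

\bibitem{Ver} W. Vervaat, Random upper semicontinuous functions and extremal processes, in: \emph{Probability and Lattices} (W. Vervaat and H. Holwerda, eds.), CWI, Amsterdam, 1997, 1--56.

\end{thebibliography}

\end{document}
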